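# On Clustering History-Dependent Point Processes: Two Periods Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event streams are commonly clustered by fitting a mixture of Hawkes or neural point processes, with no guarantee that the fit succeeds. We show that two independent periods per user reduce this task, in polynomial time, to a supervised problem that involves no mixture. For Hawkes processes, and for all intensities in a ball of a Hilbert space of history features, that problem is a singular value computation. The mixture law and the class posterior, up to an isometry, can then be learned in time polynomial in the number of classes, with no separation, minimum weight or stability condition. With three periods and linearly independent classes, we also recover the number of classes and approach the Bayes risk. Two exponential statistical query lower bounds show that one period is not enough, and that with two periods only an inverse-polynomial fraction of outliers can be tolerated.

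## 1 Introduction

Purchases, hospital visits and listening histories are recorded as event streams, and a basic task is to sort the users behind them into groups. The model-based approach fits a mixture of temporal point processes. Since one event often triggers or suppresses the next, popular components are Hawkes processes (Xu and Zha, 2017) and neural point processes (Zhang et al., 2022). Such mixtures are fitted by local methods, mostly variants of expectation-maximization (EM).

Zhang, Fang and Yu (2024) began the convergence theory of this problem. They observe each user for $L$ periods, allow outlier users, and analyse a robust EM algorithm for Poisson mixtures. Their guarantees need separated classes and large $L$. They leave open both the treatment of self-exciting and self-correcting components and the choice of the number $K$ of classes. The underlying question is how long each user must be observed before a history-dependent mixture can be learned efficiently.

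We show that the answer is two periods. The obstacle is that the class posterior is a ratio of products over the whole history, and errors can compound exponentially when it is estimated step by step. We instead fit its whole trajectory, using the second period as a source of labels. A checkable calibration condition forces the fitted trajectory to obey the Bayes recursion of every true class, although no class parameter is ever estimated.

There are three contributions. (a) For any family of components, learning a mixture from two periods reduces to maximizing a correlation over pairs of single components. For Hawkes and kernel intensities this gives a polynomial-time algorithm whose sample size depends on the features only through a norm bound. (b) The learned representation gives clustering guarantees, including the Bayes risk and the recovery of $K$. (c) In the statistical query model, the problem becomes exponentially hard if the second period is removed or if an inverse-polynomial fraction of users is corrupted.

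Section 2 gives the setting and earlier work. Section 3 describes the algorithm, Section 4 states the guarantees, and Section 5 applies them to standard models. Section 6 concludes. All proofs are in the supplementary.

## 2 Preliminary

### 2.1 Data Format

A *period* is a point process on $[0,T]$ with marks in a finite set. Intensities are taken with respect to $dt$ times the uniform law on marks. Each user has a class $Z\in[K]$ with $\mathbb P(Z=k)=\pi_k$. Given $Z=k$, the user's $L$ periods are independent with density $p_k$. We write $p=\sum_k\pi_kp_k$, and $X,X'$ for two periods of one user.

The intensity may depend on the entire history of the current period, but the history is reset between periods. This describes separate sessions, or days between which excitation dies out.

### 2.2 Robustness

We draw $N$ independent users. An adversary may inspect them and replace at most $\eta N$ of them by arbitrary records.

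### 2.3 Clustering

Xu and Zha (2017) prove local identifiability of Hawkes mixtures. We know of no earlier global polynomial-time guarantee for them.

For general mixtures, identifying the components can require $2K-1$ observations per user (Vandermeulen and Scott, 2019) and a sample size exponential in $K$ (Rabani et al., 2014). Spectral methods use three observations but need a well-conditioned feature map given in advance (Anandkumar et al., 2014; Song et al., 2014). For Markov chains, Kausik et al. (2023) assume separation and mixing.

For Gaussian location mixtures, the work of Liu and Li (2022) and Diakonikolas and Kane (2024) has led to polynomial-time density estimation without separation (Do and Dao, 2026). That proof uses Gaussian thinning and Hermite expansions. Low-rank sequence models can be learned when the learner may query chosen histories (Kakade et al., 2023; Liu and Moitra, 2024; Golowich et al., 2025). Here there are no such queries.

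### 2.4 Which distance should be learned

Let $\ell(x)\in\mathbb R^K$ have coordinates
$$\ell_k(x)=\sqrt{\pi_k}\,p_k(x)/p(x).$$
Thus $\sqrt{\pi_k}\,\ell_k(x)$ is the posterior probability of class $k$. The distance $|\ell(x)-\ell(x')|$ vanishes exactly when two periods carry the same information about the class. Moreover,
$$\sum_k\pi_kp_k(x)p_k(x')=p(x)p(x')\langle\ell(x),\ell(x')\rangle ,$$
so the law of two periods determines $\ell$ up to an isometry, even when the components are not identifiable. Identities of this kind underlie contrastive learning (Tosh et al., 2021). Our task is to compute $\ell$ efficiently.

## 3 Learning Algorithm

We count real arithmetic operations and draws from known distributions. The symbol $|\cdot|$ denotes the Euclidean norm.

### 3.1 Slices and Auditors

Cut a period into $n$ slices, $x=(x_1,\dots,x_n)$. Fix a probability law $\nu$ on slices from which we can sample. A *model class* $\mathcal F$ is a set of functions of prefixes such that
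$$0\le f\le B,\qquad \int f(x_{1:t})\,\nu(dx_t)=1\quad\text{for every history }x_{1:t-1}. \tag{1}$$
Class $k$ has density $p_k(x_{1:t})=\prod_{s\le t}f_k(x_{1:s})$ for some $f_k\in\mathcal F$. Put
$$\mathcal H=\{1,\ f/B,\ (f/B)^2: f\in\mathcal F\}.$$

**Definition.** An *auditor with ratio* $W\ge1$ receives $\tau,\zeta>0$ and independent copies of an arbitrary triple $(\xi,\xi',Y)$, where $\xi,\xi'$ are prefixes and $|Y|\le1$. With probability at least $1-\zeta$ it returns $[-1,1]$-valued functions $g,g'$ such that
$$\mathbb E[Yg(\xi)g'(\xi')]\ \ge\ W^{-1}\sup_{h,h'\in\mathcal H}\big|\mathbb E[Yh(\xi)h'(\xi')]\big|-\tau .$$
It is *efficient* if its sample size, its running time and the cost of evaluating $g,g'$ are polynomial in $1/\tau$, $\log(1/\zeta)$ and the size parameters of $\mathcal F$.

This supervised problem does not involve $K$. It is easy for a large family of point processes.

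**Proposition 1.** *Let $\phi(t,j)$ be a known predictable feature of the history, for time $t$ and mark $j$, with values in the unit ball of a Hilbert space. Consider all intensities*
$$\lambda(t,j)=\langle\theta,\phi(t,j)\rangle,\qquad\|\theta\|\le\Lambda, \tag{2}$$
*that are nonnegative on every history. They form a model class with $n=\lceil2\Lambda T\rceil$ and $B=e$. This class has an auditor with $W=16$ that uses $O(\tau^{-2}\log(2/\zeta))$ samples. The auditor is efficient if inner products among the features and their slice averages can be computed in polynomial time.*

### 3.2 Calibration Against a Reference Law

To make normalizing constants exactly computable, we *pad* every observed slice. We place it at a uniformly random position in a list of $J\ge B$ slices, fill the other positions with independent draws from $\nu$, and record the position. With respect to $\bar\nu=\nu^J\otimes\mathrm{Unif}[J]$, the conditional density of class $k$ is still $f_k$, evaluated at the selected slices. Posteriors are unchanged. This extended-space device comes from particle methods (Andrieu et al., 2010).

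Fix $m\le n$ and $\delta\in(0,1)$. A *reference law* $Q$ on padded paths of length $m$ has conditional densities $q_t=q_t(x_{1:t})\in(0,J]$ that we can evaluate and sample. Write $q(x_{1:t})=q_1\cdots q_t$. The trajectory to be learned is
$$U_t(x)=\big(\sqrt{\pi_k}\,p_k(x_{1:t})/q(x_{1:t})\big)_{k\le K},\qquad 0\le t\le m .$$
The *hybrid* $X^{[u]}$ keeps the first $u$ slices of $X$ and simulates the rest from $Q$.

The algorithm maintains two objects. The first is a list of *labels* $\psi=(\psi_1,\dots,\psi_r)$, which are randomized $[-1,1]$-valued functions of a period, together with a whitening matrix $S$. The second is a *predictor* $y(x)=(y_1(x),\dots,y_m(x))\in(\mathbb R^r)^m$. Each $y_t$ may depend on the whole path. Set
$$R=\frac{16m\sqrt K}{\delta},\qquad \gamma=\Big(\frac{\delta}{2KmJW}\Big)^{C_0},\qquad \rho=\frac{\gamma^2}{6W},\qquad \kappa=\frac{\gamma}{2W},$$
where $C_0$ is a large absolute constant. Let $\chi(x)=\mathbf 1\{|y(x)|\le R-1\}$.

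A *multiplier at time $t$* is a function $\omega=\chi\,(q_t/J)^j\,s$, where $j\in\{0,1,2\}$ and $s$ is either $1$ or a coordinate of $y/R$. Given $t$ and $\omega$, put $F_g(x)=\omega(x)g(x_{1:t})$. For $u\in[m]$ and $i\in[r]$ define
$$\Gamma_1(g)=\mathbb E_Q[F_g\,y_{u,i}]-\mathbb E\big[F_g(X^{[u]})\,(S\psi(X'))_i\big],$$
$$\Gamma_2(g,g')=\mathbb E\big[F_g(X^{[u]})F_{g'}(X'^{[u]})\big]-\mathbb E\big[F_g(X^{[u]})F_{g'}(\tilde X^{[u]})\langle S\psi(X'),S\psi(\tilde X')\rangle\big].$$
Here $(\tilde X,\tilde X')$ belongs to an independent user, and all auxiliary randomness is independent. The quantity $\Gamma_1$ measures miscalibration of the predictor. The quantity $\Gamma_2$ measures class information that the labels miss.

A *search at level $\vartheta$* either certifies that $|\Gamma|\le\vartheta$ for all arguments in $\mathcal H$, or returns $[-1,1]$-valued arguments with $\Gamma\ge\vartheta/(2W)$. Lemma 1 implements it with the auditor.

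**Algorithm 1 (Calibration).**

1. Start with $r=K$ labels, all equal to $1$.
2. Estimate $G=\mathbb E[\psi(X)\psi(X')^\top]$ by $\hat G\succeq0$ with $\|\hat G-G\|\le\rho\,(\delta/2R)^2$. Set $S=(\hat G+2\rho I)^{-1/2}$ and $y\equiv0$.
3. Search $\Gamma_1$ at level $\gamma$ for every $(t,\omega,u,i)$. If one search returns $g$, replace $y_{u,i}$ by $y_{u,i}-\kappa F_g$ and repeat this step with the new multipliers.
4. Search $\Gamma_2$ at level $\gamma^2$ for every $(t,\omega,u)$. If one search returns $g,g'$, append the labels $X\mapsto F_g(X^{[u]})$ and $X\mapsto F_{g'}(X^{[u]})$, and go to step 2.
5. Output $z_t=\hat G^{1/2}Sy_t$ and $w_t=\langle\hat G^{1/2}e_1,z_t\rangle$ for $t\in[m]$.

Step 3 is a multicalibration loop (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Step 4 is controlled by a determinant potential, as in Abbasi-Yadkori et al. (2011) and Golowich et al. (2025). The new point is that passing both steps certifies the whole trajectory.

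**Proposition 2.** *Let $Q$ be any reference law and suppose the auditor is efficient. With probability at least $1-\zeta$, Algorithm 1 stops after polynomially many operations and users, and the following holds. There are a linear isometry $\iota:\mathbb R^K\to\mathbb R^r$ and a set of paths of $Q$-probability at least $1-\delta$ on which, for all $t\in[m]$,*
$$|z_t-\iota U_t|\le\delta,\qquad \big|w_t-p(x_{1:t})/q(x_{1:t})\big|\le2\delta .$$

The accuracy does not depend on how close $Q$ is to the truth. This is what prevents errors from compounding.

### 3.3 Growing the Reference Law

**Algorithm 2.** Put $J=\lceil B/\delta^2\rceil$ and $w_0=1$. For $m=1,\dots,n$:

1. Run Algorithm 1 with the conditionals $q_1,\dots,q_{m-1}$ already built, and with last conditional equal to $1$.
2. Let $\hat c(x)=\delta+\arg\min_{c\in[0,B]}|w_m(x)-c\,w_{m-1}(x)|$.
3. Let $q_m=\hat c/\bar c$, where $\bar c$ is the average of $\hat c$ over the $J$ possible positions in the last list.

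Finally run Algorithm 1 with $q_1,\dots,q_n$, and output this law $Q$ together with $z=z_n$.

To sample from $q_m$, draw $J$ slices from $\nu$ and choose a position with probability proportional to $\hat c$.

## 4 Theoretical Results

**Assumption 1.** The class densities are generated by $f_1,\dots,f_K\in\mathcal F$, and $\mathcal F$ has an efficient auditor with ratio $W$.

Classes may coincide and weights may vanish, so $K$ need only be an upper bound.

**Theorem 1.** *Suppose Assumption 1 holds and $L\ge2$. There is an $N_0$, polynomial in $K,n,B,W,1/\varepsilon,\log(1/\zeta)$ and the auditor's size parameters, with the following property. If $N\ge N_0$, a polynomial-time algorithm returns, with probability at least $1-\zeta-\eta N_0$:*

*(i) a sampler whose law is within total variation $\varepsilon$ of $\sum_k\pi_k\,p_k\otimes p_k$;*

*(ii) a randomized map $z$ such that, for some linear isometry $\iota$,*
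$$\mathbb P\big(|z(X)-\iota\ell(X)|>\varepsilon\big)\le\varepsilon .$$

*The map runs in polynomial time and the sampler in expected polynomial time.*

**Corollary 1.** *For mixtures of the intensities (2), Theorem 1 holds with $N_0=\mathrm{poly}(K,\Lambda T,1/\varepsilon,\log(1/\zeta))$, whatever the dimension of the features.*

Part (ii) supplies the distance of Section 2.4. To name the classes we need them to be identifiable.

**Assumption 2.** All weights satisfy $\pi_k\ge\pi_{low}$, where $\pi_{low}$ is known and $K$ is unknown.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. In each case below, an algorithm returns $K$ and a classification rule, with success probability as in Theorem 1. Its cost is polynomial in the parameters of that theorem and in $1/\pi_{low}$. Errors refer to a new uncorrupted user, up to relabelling of the classes.*

*(a) Let $L\ge2$, and let $\beta$ be the Bayes error from one period. If $\beta\le\pi_{low}^{3/2}/400$, the error is at most $40\beta/\sqrt{\pi_{low}}+\varepsilon$.*

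*(b) Let $L\ge3$, and suppose $M:=\mathbb E[\ell(X)\ell(X)^\top]\succeq\sigma I$ for a known $\sigma>0$. At a cost also polynomial in $L$ and $1/\sigma$, the error exceeds the Bayes error from all $L$ periods by at most $\varepsilon$.*

The matrix $M$ is positive definite exactly when $p_1,\dots,p_K$ are linearly independent. It depends on no choice of features, and the classes may overlap heavily.

We now show that two restrictions in Theorem 1 are needed. A *statistical query algorithm* (Kearns, 1998) sees the data only through expectations of $[-1,1]$-valued functions of one user's record, each answered within a tolerance. At contamination level $\eta$, the answers may refer to any fixed law within total variation $\eta$ of the truth.

**Theorem 3.** *Let $d$ be large and even. In each case below there is a family of at most $2^d$ mixtures of intensities (2). The family has a common known feature map, and $K,\Lambda,T$ and the feature dimension are at most $\mathrm{poly}(d)$. For a uniformly random member, any algorithm making $2^{d/4}$ queries of tolerance $2^{-d/4}$ learns $p$ within total variation $1/4$ with probability $o(1)$.*

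*(a) $L=1$ and $\eta=0$. Here the Bayes error is $e^{-\Omega(d^2)}$.*

*(b) $L=2$ and $\eta=2/d$.*

Both barriers are computational. Minimum-distance selection among $2^d$ candidates needs only $O(d)$ users and tolerates a small constant $\eta$. The outlier tolerance in Theorem 1 comes from plain subsampling, and part (b) shows that, for statistical query algorithms in this generality, only its polynomial degree can be improved.

## 5 Applications

**Hawkes processes.** Take $d$ marks and
$$\lambda(t,j)=\mu_j(t)+\sum_{t_i<t}g_{j,j_i}(t-t_i).$$
Suppose all baselines and kernels are combinations of $H$ known splines with values in $[0,1]$, with coefficients in $[0,b]$. Stop each period at its $m_0$-th event. The stopped process has the form (2) with $\Lambda=\mathrm{poly}(d,H,b,m_0)$.

If the mean number of events per period is at most $\bar m$, then $m_0=\lceil\bar m/\varepsilon\rceil$ affects a period with probability at most $\varepsilon$. On unaffected periods the posterior is unchanged. Hence every such mixture is learnable from two periods in time $\mathrm{poly}(K,d,H,b,T,\bar m,1/\varepsilon)$. Subcriticality is not required.

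**Log-linear and self-correcting processes.** Let $\lambda=\exp\langle\theta,\phi\rangle$ with $\|\theta\|,\|\phi\|\le\sqrt b$. The embedding $v\mapsto\bigoplus_j v^{\otimes j}/\sqrt{j!}$ puts this in the form (2) with $\Lambda=e^b$. The inner products required by Proposition 1 are values and integrals of $\exp\langle\phi,\phi'\rangle$.

**Neural point processes.** Take a fixed bounded history encoder, with class-specific output layers that are exponential, or linear and nonnegative. This is covered by the cases above. If the encoders also vary, Theorem 1 is a reduction: an auditor fits only two networks at a time, whatever $K$ is.

**Poisson processes and time shifts.** For the spline Poisson model of Zhang, Fang and Yu, random thinning splits one period into two independent periods of half the intensity. Theorem 1 applies to these halves already when $L=1$. Finitely many time zones are included by counting each pair of class and zone as a class.

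## 6 Conclusion

Two independent periods per user make history-dependent mixtures efficiently learnable whenever single components can be audited. One period does not, at least for statistical query algorithms. The polynomials here have large degree, the learned law is not itself a mixture from $\mathcal F$, and we make no claim about practical performance.

Three questions remain. (i) The hard instances use inhibition, so the one-period problem for purely excitatory Hawkes mixtures is open. (ii) Our analysis does not cover excitation that carries over between periods. (iii) It is open how many periods permit a constant outlier fraction in polynomial time.

---

# Supplementary

## A Proof of Propositions

### Proof of Proposition 1

Use slices of equal length, and let $\nu$ be the Poisson law of rate $2\Lambda$ on a slice. Put $b=2\Lambda T/n\le1$ and $v=\theta/(2\Lambda)$. Let $\phi_1,\dots,\phi_j$ be the features at the events of the current slice, and let $\bar\phi$ be the average feature over that slice and over the marks. The likelihood formula for point processes (Daley and Vere-Jones, 2003, Chapter 7) gives
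$$f=e^{b-b\langle v,\bar\phi\rangle}\prod_{i\le j}\langle v,\phi_i\rangle\in[0,e].$$
This is a conditional density for every history, so (1) holds.

In the direct sum of all tensor powers, $f/e=\langle\bigoplus_{l\ge0}v^{\otimes l},\Xi\rangle$, where
$$\Xi=e^{b-1}\bigoplus_{l\ge0}\frac{(-b)^l}{l!}\,\phi_1\otimes\cdots\otimes\phi_j\otimes\bar\phi^{\otimes l}.$$
The squared norms of the two factors are at most $4/3$ and $\sum_l(l!)^{-2}<2.3$. Hence $\Xi^\circ=\frac13(1,\Xi,\Xi\otimes\Xi)$ has norm at most $1$, and every $h\in\mathcal H$ is a linear function of $\Xi^\circ$ with norm at most $4$. The supremum in the definition of an auditor is therefore at most $16\|C\|$, where
$$C=\mathbb E[Y\,\Xi^\circ(\xi)\otimes\Xi^\circ(\xi')].$$

By McDiarmid's inequality, $O(\tau^{-2}\log(2/\zeta))$ samples estimate $C$ within $\tau/2$ in Hilbert–Schmidt norm. The top unit singular vectors of the estimate define $[-1,1]$-valued functions $g,g'$ with $\mathbb E[Ygg']\ge\|C\|-\tau$.

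These vectors can be computed from the Gram matrices of the sample. To make each entry a finite sum, truncate $\Xi$ at $l=O(\log(2/\tau))$. This does not increase its norm and changes each $h$ by $O(\tau)$. Rescaling $\tau$ completes the proof. ∎

### Proof of Proposition 2

**Overview.** Lemma 1 implements the searches. Lemmas 2 and 3 bound the two loops. Lemma 4 shows that a predictor passing both loops is accurate. Every estimate uses fresh users, and we work on the event that all estimates and auditor calls succeed. There are polynomially many, so a union bound applies.

Let $A\in\mathbb R^{K\times r}$ have entries $A_{ki}=\sqrt{\pi_k}\,\mathbb E[\psi_i(X)\mid Z=k]$. Its columns have norm at most $1$, and $Ae_1=U_0$. Conditional independence of the two periods gives $G=A^\top A$. Put
$$\tilde A=AS,\qquad D=I-\tilde A\tilde A^\top .$$
Since $G+\rho I\preceq S^{-2}\preceq G+3\rho I$,
$$\|S\|\le\rho^{-1/2},\qquad\|\tilde A\|\le1,\qquad 0\preceq D\preceq I,\qquad D\preceq3\rho\,(AA^\top+\rho I)^{-1}. \tag{3}$$

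For a bounded function $F$ of the path, put $a_u(F)=\mathbb E_Q[FU_u]$. Multiplying the density of $Q$ by $p_k(x_{1:u})/q(x_{1:u})$ gives the density of the hybrid under class $k$. Therefore
$$a_u(F)_k=\sqrt{\pi_k}\,\mathbb E[F(X^{[u]})\mid Z=k]. \tag{4}$$
Using conditional independence again,
$$\Gamma_1(g)=\big(\mathbb E_Q[F_g\,y_u]-\tilde A^\top a_u(F_g)\big)_i,\qquad \Gamma_2(g,g')=a_u(F_g)^\top D\,a_u(F_{g'}). \tag{5}$$
We also have
$$\mathbb E_Q|U_u|\le\sum_k\sqrt{\pi_k}\le\sqrt K. \tag{6}$$

**Lemma 1.** *A search at level $\vartheta$ needs one auditor call and one mean estimate. Both have accuracy inverse polynomial in $R,r,W,1/\rho,1/\vartheta$.*

**Proof.** Each $\Gamma$ is a difference of two expectations that we can sample. Choosing between them with a fair coin writes it as $c\,\mathbb E[Yg(\xi)g'(\xi')]$, with $|Y|\le1$ and $c=2\max(R,r/\rho)$. For $\Gamma_1$, take $\xi'=\xi$ and use the product $gg'$ as the returned function. Since $1\in\mathcal H$, this does not decrease the supremum.

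Call the auditor with $\tau=\vartheta/(4Wc)$ and estimate the resulting value of $\Gamma$ within $\vartheta/(8W)$. If the estimate is at least $5\vartheta/(8W)$, the value is at least $\vartheta/(2W)$, and we return the functions. Otherwise the value is below $3\vartheta/(4W)$, so the supremum is at most $\vartheta$. ∎

**Lemma 2.** *Each run of step 3 makes at most $2Rm\sqrt K/\kappa^2$ updates. Throughout, $|y|\le R$ everywhere and $Q(\chi=0)\le\delta/2$.*

**Proof.** An update moves $y(x)$ by at most $\kappa\le1$, and only where $|y(x)|\le R-1$. Hence $|y|\le R$. Consider
$$\Phi(y)=\mathbb E_Q\Big[\tfrac12|y|^2-\sum_{u=1}^m\langle y_u,\tilde A^\top U_u\rangle\Big].$$
By (5), an update changes $\Phi$ by
$$-\kappa\Gamma_1(g)+\tfrac12\kappa^2\,\mathbb E_QF_g^2\le-\kappa^2/2 .$$
Initially $\Phi=0$, and (6) gives $\Phi(y)\ge\frac12\mathbb E_Q|y|^2-Rm\sqrt K$. This bounds the number of updates. It also gives $\mathbb E_Q|y|^2\le2Rm\sqrt K$, so
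$$Q(\chi=0)\le\frac{2Rm\sqrt K}{(R-1)^2}\le\frac{8m\sqrt K}{R}=\frac\delta2 .\qquad∎$$

**Lemma 3.** *The number of labels always satisfies $r=O(K\log(K/\rho))$.*

**Proof.** Suppose step 4 returns $g,g'$. By (5) and the Cauchy–Schwarz inequality, one of the vectors $a\in\{a_u(F_g),a_u(F_{g'})\}$ satisfies
$$a^\top Da\ge\gamma^2/(2W)=3\rho .$$
Then (3) gives $a^\top(AA^\top+\rho I)^{-1}a\ge1$. By (4), $a$ is one of the two new columns of $A$. Hence $\det(I+AA^\top/\rho)$ at least doubles. After $j$ such rounds,
$$2^j\le\big(1+(K+2j)/\rho\big)^K,$$
which proves the claim. ∎

**Lemma 4.** *At termination, put $\hat U_t=\tilde Ay_t$ for $t\ge1$. If $C_0$ is large enough, then*
$$Q\Big(\max_{t\in[m]}|\hat U_t-U_t|>\delta/2\Big)\le\delta .$$

**Proof.** Put $\hat U_0=U_0$ and $\Delta_t=\hat U_t-U_t$. Call $F_h$ a *test* when $h\in\mathcal H$ and the multiplier is arbitrary. For every test $F$ and every $u\ge1$,
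$$\mathbb E_Q[F\Delta_u]=\tilde A\big(\mathbb E_Q[Fy_u]-\tilde A^\top a_u(F)\big)-D\,a_u(F).$$
All searches have been passed, and $D^2\preceq D$. By (5),
$$|\mathbb E_Q[F\Delta_u]|\le\sqrt r\,\gamma+\gamma\le2\sqrt r\,\gamma. \tag{7}$$
For $u=0$ this is trivial.

*The predictor nearly obeys the true recursion.* Fix a class $k$ and abbreviate $f_t=f_k(x_{1:t})$. The true trajectory satisfies $q_tU_{t,k}=f_tU_{t-1,k}$. So the residual of the predictor has two expressions:
$$E_t:=q_t\hat U_{t,k}-f_t\hat U_{t-1,k}=q_t\Delta_{t,k}-f_t\Delta_{t-1,k}. \tag{8}$$
The second expression gives
$$\mathbb E_Q[\chi E_t^2]=\mathbb E_Q[(\chi E_tq_t)\,\Delta_{t,k}]-\mathbb E_Q[(\chi E_tf_t)\,\Delta_{t-1,k}].$$

By the first expression, $\chi E_tq_t$ and $\chi E_tf_t$ are linear combinations of tests. Indeed, each term is a multiple of $\chi$, times one of $q_t^2,\ q_tf_t,\ f_t^2$, times either $1$ or a coordinate of $y$. Each row of $\tilde A$ has $\ell_1$-norm at most $\sqrt r$, and $B\le J$. In each combination the coefficients therefore have absolute sum at most $2J^2R\sqrt r$. By (7),
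$$\mathbb E_Q[\chi E_t^2]\le\alpha:=8J^2Rr\gamma. \tag{9}$$

*Residuals are amplified only polynomially.* Solving (8) from $\Delta_0=0$ gives, on every path,
$$\Delta_{u,k}=\sum_{t\le u}E_t\,V_{t,u},\qquad V_{t,u}=\frac1{q_t}\prod_{t<s\le u}\frac{f_s}{q_s}.$$
By (1), $V_{t,u}\ge0$ and $\mathbb E_QV_{t,u}=1$. The Cauchy–Schwarz inequality and (9) give
$$\mathbb E_Q\big(\chi|E_t|V_{t,u}\big)^{1/2}\le\big(\mathbb E_Q\chi|E_t|\big)^{1/2}\le\alpha^{1/4}.$$
This step allows $E_t$ to depend on later slices. Summing over $k,t,u$ and using subadditivity of the square root,
$$\mathbb E_Q\big(\chi\max_u|\Delta_u|\big)^{1/2}\le Km^2\alpha^{1/4}.$$

By Lemma 3, $r$ depends only logarithmically on $1/\gamma$. A large absolute $C_0$ therefore makes the right side at most $(\delta/2)^{3/2}$. Markov's inequality gives $Q(\chi=1,\ \max_u|\Delta_u|>\delta/2)\le\delta/2$. Adding the bound on $Q(\chi=0)$ from Lemma 2 finishes the proof. ∎

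We now complete the proof of Proposition 2. Since $|Ac|=|G^{1/2}c|$ for all $c$, and $r\ge K$, there is an isometry $\iota:\mathbb R^K\to\mathbb R^r$ with $\iota A=G^{1/2}$. Also
$$\|\hat G^{1/2}-G^{1/2}\|\le\|\hat G-G\|^{1/2}\le\sqrt\rho\,\delta/(2R).$$
With (3) and $|y|\le R$, this gives $|z_t-\iota\hat U_t|\le\delta/2$. Lemma 4 then gives the first inequality of the proposition.

For the second, note that $\langle U_0,U_t\rangle=p(x_{1:t})/q(x_{1:t})$ and $|U_0|=1$. Moreover $|z_t|\le R$ and $|\hat G^{1/2}e_1-\iota U_0|\le\delta/(2R)$. Hence the error in $w_t$ is at most $\delta/2+\delta$.

Finally, $y(x)$ is evaluated by replaying the stored updates on $x$. This uses only $q_1(x),\dots,q_m(x)$ and stored auditor outputs, and it calls no label. A label is evaluated by drawing one hybrid and replaying one stored predictor. All costs are therefore polynomial. ∎

## B Proof of Theorem 1 and Theorem 2

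### Proof of Theorem 1

First assume there are no outliers. Let $P_m$ and $Q_m$ be the true and learned laws of the first $m$ padded slices.

**Step 1: errors add.** Consider round $m$ of Algorithm 2, whose reference law is $Q=Q_{m-1}\otimes\bar\nu$. Let $b=p(x_{1:m-1})/q(x_{1:m-1})$. Let $c\in[0,B]$ be the true conditional density of slice $m$, with $c=1$ if $b=0$.

On the good set of Proposition 2, $|w_{m-1}-b|\le2\delta$ and $|w_m-bc|\le2\delta$. So for every $c'\in[0,B]$, the quantities $|w_m-c'w_{m-1}|$ and $b|c-c'|$ differ by at most $4B\delta$. The minimizer $\hat c-\delta$ therefore satisfies $b|\hat c-\delta-c|\le8B\delta$. Off the good set, $|\hat c-\delta-c|\le B$. Hence
$$\mathbb E_Q\big[\min(b,1)\,|\hat c-c|\big]\le10B\delta. \tag{10}$$

Fix the history. Averaging over the position gives $\int|q_m-\hat c|\,d\bar\nu=\int|1-\bar c|\,d\bar\nu$. The average of $c$ over the $J$ positions has mean $1$ and variance at most $B/J\le\delta^2$. It follows that
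$$\int|q_m-c|\,d\bar\nu\le2\int|\hat c-c|\,d\bar\nu+\delta .$$
Couple the first $m-1$ slices maximally and, when they agree, couple slice $m$ maximally. With (10), this gives
$$\mathrm{TV}(P_m,Q_m)\le\mathrm{TV}(P_{m-1},Q_{m-1})+\tfrac12\mathbb E_Q\big[\min(b,1)|q_m-c|\big]\le\mathrm{TV}(P_{m-1},Q_{m-1})+11B\delta .$$
Thus $\mathrm{TV}(P_n,Q_n)\le\varepsilon_1:=11nB\delta$.

Evaluating $q_m$ takes $J$ evaluations of $\hat c$, and they all share the values $q_1,\dots,q_{m-1}$. So evaluation costs add over the rounds.

**Step 2: the posterior.** Now let $Q=Q_n$, and let $\mathcal G$ be the good set of the last call to Algorithm 1. We have $U_n=(p/q)\ell$, together with $\mathbb E_Q|p/q-1|\le2\varepsilon_1$ and $\mathbb E|\ell(X)|\le\sqrt K$. Outside an event of true probability at most
$$\varepsilon_1+\delta+2\varepsilon_1^{1/2}+\sqrt K\varepsilon_1^{1/4},$$
the path lies in $\mathcal G$ and satisfies $|p/q-1|\le\varepsilon_1^{1/2}$ and $|\ell|\le\varepsilon_1^{-1/4}$. On such paths $|z-\iota\ell|\le\delta+\varepsilon_1^{1/4}$. This proves (ii) when $\delta$ is a large enough fixed power of $\varepsilon/(2KnB)$.

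**Step 3: the sampler.** The true pair density is $q(x)q(x')\langle U_n(x),U_n(x')\rangle$. Put $\vartheta=\delta^{-1/4}$ and $\mathcal B=\{|z|\le\vartheta\}$. Estimate the pair density by
$$q(x)q(x')\,\langle z(x),z(x')\rangle_+\,\mathbf 1\{x,x'\in\mathcal B\}.$$
On $(\mathcal G\cap\mathcal B)^2$, the $L^1$ error is at most $3\delta\vartheta$. Off this set, the estimate has mass at most $2\delta\vartheta^2$. By (6), the true law gives that complement mass at most
$$2\big(\varepsilon_1+\delta+\sqrt K/(\vartheta-1)\big).$$
For a choice of $\delta$ of the same form, the total is at most $\varepsilon/2$. Normalization at most doubles the $L^1$ error. Rejection sampling from $Q\otimes Q$ takes $O(\vartheta^2)$ trials on average, and discarding the padding proves (i).

**Step 4: outliers.** Let $N_0$ bound the number of users consumed above. Run the algorithm on $N_0$ users chosen uniformly without replacement. With probability at least $1-\eta N_0$, none of them was replaced, and the run coincides with a run on clean data. ∎

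Corollary 1 follows from Proposition 1, because the sample size of that auditor is free of the dimension.

### Proof of Theorem 2

Apply Theorem 1 with the upper bound $\lceil1/\pi_{low}\rceil$ for $K$ and a small accuracy $\varepsilon_0$. Further estimates use fresh users, and outliers are handled as in Step 4.

**(a)** Put $v_k=e_k/\sqrt{\pi_k}$. These points are pairwise at distance at least $2$. We have
$$|\ell(X)-v_Z|\le\frac{2\,(1-\mathbb P(Z\mid X))}{\sqrt{\pi_{low}}},\qquad \mathbb E[1-\mathbb P(Z\mid X)]=1-\mathbb E\sum_k\mathbb P(k\mid X)^2\le2\beta .$$
Call a user *typical* if $|z(X)-\iota v_Z|\le0.12$. For $\varepsilon_0\le\min(\varepsilon,\pi_{low}/50)$, a user is atypical with probability at most
$$40\beta/\sqrt{\pi_{low}}+\varepsilon_0\le\pi_{low}/8 .$$
In a sample of polynomial size, with high probability, the atypical users make up less than a $\pi_{low}/4$ fraction. Likewise, the typical users of each class make up at least a $\pi_{low}/2$ fraction.

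Call an embedded sample point *dense* if at least a $\pi_{low}/2$ fraction of the sample lies within $0.24$ of it. Every typical point is dense, and every dense point lies within $0.36$ of some $\iota v_k$. A maximal $1$-separated set of dense points therefore contains exactly one center per class. Assignment to the nearest center is correct for every typical user.

**(b)** In this proof, *small* means smaller than any prescribed inverse polynomial in the parameters, which is achieved by taking $1/\varepsilon_0$ and the sample size polynomially large.

Project $z$ onto the ball of radius $\pi_{low}^{-1/2}$, which contains $\iota\ell$. Then $z$ is bounded and $\mathbb E|z-\iota\ell|$ is small. So the empirical second moment of $z$ is within small distance of $\iota M\iota^\top$. It has exactly $K$ eigenvalues above $\sigma/2$, which determines $K$.

Pass to coordinates in the corresponding eigenspace. By the Davis–Kahan theorem, we may then assume that $z\in\mathbb R^K$ and that $\iota$ is orthogonal, with $\mathbb E|z-\iota\ell|$ still small. Let $\hat M$ be the empirical second moment in these coordinates.

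Direct calculation gives $\mathbb E[\ell(X)\mid Z=k]=Me_k/\sqrt{\pi_k}$. For three periods $X^1,X^2,X^3$ of one user, it follows that
$$\mathbb E\bigotimes_{j=1}^3\iota M^{-1}\ell(X^j)=\sum_k\pi_k^{-1/2}(\iota e_k)^{\otimes3}.$$
The symmetrized empirical mean of $\bigotimes_j\hat M^{-1}z(X^j)$ estimates this tensor with small error.

We use Theorem 5.1 of Anandkumar et al. (2014). Suppose a symmetric tensor on $\mathbb R^K$ is within operator norm $\epsilon\le c\min_k\lambda_k/K$ of $\sum_k\lambda_ku_k^{\otimes3}$, where the $u_k$ are orthonormal, the $\lambda_k$ are positive and $c$ is an absolute constant. Then their randomized polynomial-time algorithm finds, with high probability, each $u_k$ within $8\epsilon/\lambda_k$ and each $\lambda_k$ within $5\epsilon$.

From its output define $\hat\pi_k=\hat\lambda_k^{-2}$ and $\hat r_k(x)=(\hat\lambda_k\langle\hat u_k,z(x)\rangle)_+$. Then $|\hat\pi_k-\pi_k|$ and $\|\hat r_kp-p_k\|_1$ are at most a small $\varepsilon_2\le1/L$.

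Classify a user by $\arg\max_k\hat\pi_k\prod_{j\le L}\hat r_k(X^j)$. This is the plug-in rule for the densities $\hat\pi_k(\hat r_kp)^{\otimes L}$. Its excess risk is at most
$$\sum_k\big\|\hat\pi_k(\hat r_kp)^{\otimes L}-\pi_kp_k^{\otimes L}\big\|_1=O(KL\varepsilon_2)\le\varepsilon .\qquad∎$$

## C Proof of Theorem 3

The construction is a point-process analogue of the "parallel pancakes" of Diakonikolas et al. (2017). The query bound uses the Fourier argument of Blum et al. (1994).

**Construction.** Take $d$ marks and put
$$s=d/2,\qquad\mu=d^{12},\qquad w=d^7,\qquad b=d^5,\qquad T=\log(d^5/2),$$
so that $\mu e^{-T}=2w$. Let $C_j(t)$ count the events of mark $j$ up to time $t$, and let $C_I=\sum_{j\in I}C_j$. Under the null law $P_0$, the marks are independent Poisson processes of rate $\mu e^{-t}$.

Fix $I\subset[d]$ with $|I|=s$. For an integer $k\ge0$, class $k$ keeps the marks outside $I$ as under $P_0$ and gives each mark in $I$ the rate
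$$\big(k-C_I(t-)\big)/s .$$
Equivalently, $k$ independent unit exponential clocks each produce one event, with a uniform mark in $I$. If $k\sim\mathrm{Poisson}(s\mu)$, the stream has law $P_0$. In that case $k-C_I(T)$ is $\mathrm{Poisson}(2sw)$ and independent of the stream.

Define $P_I$ by conditioning this Poisson variable $k$ on
$$b\mid k\qquad\text{and}\qquad|k-s\mu|\le sw .$$
This leaves at most $d^3+1$ classes.

To obtain the form (2), stop the stream as soon as some $|C_j(t)-\mu(1-e^{-t})|$ exceeds $w$. Before stopping, $C_I(t-)\le s(\mu-w)\le k$. So the rates are nonnegative on every history. They are linear in the features
$$e_j\otimes\big(1,e^{-t},C_1(t-),\dots,C_d(t-)\big)\,\mathbf 1\{\text{not yet stopped}\}.$$
These features do not depend on $I$, and all norms are polynomial in $d$. A query on stopped streams is also a query on unstopped streams, so it suffices to bound the latter.

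**Queries.** If $V$ is Poisson with mean at least $\mu/2$ and $b\nmid j$, then
$$\big|\mathbb E\,e^{2\pi\mathrm i jV/b}\big|\le\exp(-4\mu/b^2)=e^{-4d^2}. \tag{11}$$
In particular, $b\,\mathbb P(b\mid k)=1\pm e^{-\Omega(d^2)}$. The second conditioning removes probability $e^{-\Omega(d^2)}$. Expand $\mathbf 1\{b\mid k\}$ in characters. Up to an $L^1(P_0)$ error of $e^{-\Omega(d^2)}$,
$$\frac{dP_I}{dP_0}=1+\sum_{j=1}^{b-1}c_j\varphi_{I,j},\qquad\varphi_{I,j}=e^{2\pi\mathrm i jC_I(T)/b},\qquad|c_j|\le1 .$$

We give the algorithm access to $P_I\otimes P_I$, which can only help it. Consider the functions $\varphi_{I,j}\otimes\varphi_{I,j'}$ over all $I$ and all $(j,j')\ne(0,0)$. There are at most $b^22^d$ of them. By (11), distinct ones have inner product of modulus at most $e^{-4d^2}$ under $P_0\otimes P_0$. Their Gram matrix therefore has norm at most $2$.

The squared correlations of a query with these functions thus sum to at most $2$. By the Cauchy–Schwarz inequality, its means under $P_I\otimes P_I$ and $P_0\otimes P_0$ differ by more than $\tau=2^{-d/4}$ for at most $8b^2/\tau^2$ sets $I$.

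Fix the algorithm's randomness and answer every query according to the null law. After $2^{d/4}$ queries, these answers remain valid for all but $8b^22^{3d/4}=o\big(\binom{d}{s}\big)$ sets $I$. For all the remaining sets the output is the same.

**Separation.** By the martingale Bernstein inequality, stopping has probability $e^{-\Omega(d^2)}$ under $P_0$. The same holds under $P_I$, since $dP_I/dP_0\le2b$.

Given $k$, the variable $k-C_I(T)$ is binomial with mean $2sw\pm d^3$ and variance at most $2d^8$. So $C_I(T)+2sw$ lies within $b/8$ of $k$ with probability $1-e^{-\Omega(d^2)}$. Rounding to the nearest multiple of $b$ recovers the class, which gives the stated Bayes error.

Under $P_{I'}$ with $I'\ne I$, the count $C_I(T)$ has an independent Poisson summand of mean $\mu-2w$. By (11) it is nearly uniform modulo $b$. Then $C_I(T)+2sw$ lies within $b/8$ of a multiple of $b$ with probability $1/4+o(1)$.

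Hence the stopped laws are pairwise at total variation distance at least $3/4-o(1)$. One output can be within $1/4$ of at most one of them. This proves (a).

**Two periods with outliers.** Begin each period with an extra unit of time in which every mark has rate $d$. Call the mark of the first event in this interval the *slot*, and use slot $1$ if there is no event.

A class is now a vector $(k_1,\dots,k_d)$. After the initial interval, a period with slot $i$ runs the process above with $k=k_i$. Adding the indicators of (mark, slot) pairs and of the initial interval to the features preserves the form (2).

Choose the class weights so that $k_1,\dots,k_d$ are pairwise independent, each with the conditioned Poisson law used for $P_I$. The product law meets these requirements, and they amount to at most $d^2(d^3+1)^2$ linear constraints. By Carathéodory's theorem, they can be met with $O(d^8)$ classes (Koller and Megiddo, 1994).

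The slots of a user's two periods are independent of each other and of the class. They coincide with probability at most $2/d$. When they differ, the main parts of the two periods are independent, each with the stopped law $P_I$.

So the two-period law is within total variation $2/d$ of a law with two independent periods, and the oracle may answer according to that law. Its initial intervals are independent of the main parts and of $I$, so they can be averaged out of each query. The query and separation bounds above now apply unchanged, which proves (b). ∎
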